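# A Two-Sided Margin Inequality for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain Generalization (DG) asks for a classifier that is accurate on a domain from which no data are available. The main theorem behind the MADG method of Dayal et al. bounds the error on such a domain through the margin disparity discrepancy (MDD). We derive this theorem from a single pointwise inequality, which holds because two labels cannot both have the strictly largest score. The proof takes a few lines and cites no other result. It also gives a stronger bound: the source margin error becomes the 0-1 error, and the discrepancy between sources disappears. MDD is asymmetric, and the published statement has its arguments reversed in one term. We show that this literal statement is false and prove the corrected one with no added assumption. We also derive the accompanying Rademacher complexity bound.

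## 1 Introduction

A classifier trained on several source domains is often used on a domain that differs from all of them. Guarantees for this setting usually compare the unseen domain with mixtures of the sources. Dayal et al. [1] gave such a guarantee for multi-class scoring functions. Their main theorem [1, Theorem 2] bounds the unseen error by the sum of four terms: a weighted source margin error, the largest MDD $\epsilon$ between two sources, the MDD $\gamma$ between the unseen domain and its nearest source mixture, and an ideal joint loss $\bar\lambda$.

For the 0-1 loss, bounds of this kind follow from the triangle inequality. The margin loss is not a metric, and the existing argument treats the source and the target by different estimates. This work replaces those estimates with one statement: *on every domain, the error of a classifier and its margin disparity with a scoring function $g$ differ by at most the margin error of $g$.* Applying it to the target and to a source mixture proves the theorem.

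Our contributions are as follows: (i) we give a short, self-contained proof of a strengthened form of the main theorem of [1]; (ii) we deduce a Rademacher complexity bound without estimating any discrepancy from samples; and (iii) we show by examples that two corrections to the statements in [1] are necessary. These concern the order of the arguments in $\gamma$ and, in the sample bound, mixture weights that depend on the classifier.

## 2 Related Work

We first discuss domain adaptation bounds and then their use in DG. Ben-David et al. [2] compare a classifier with an ideal joint hypothesis through the triangle inequality for the 0-1 loss. They also treat a mixture of sources as a single source. We use both ideas. Mansour et al. [3] extend the comparison to symmetric losses that obey the triangle inequality, a class that excludes the margin loss.

Zhang et al. [4] introduced MDD and proved the single-source bound
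$$\mathrm{err}_Q(h_f)\le \mathrm{err}^{(\rho)}_P(f)+d_f(P,Q)+\lambda$$
[4, Proposition 3.3]. This is the closest earlier work, and running its proof on a source mixture is the simplest earlier route to the main theorem that we know. On the target, that proof inserts the hard classifier of a comparison function $g$, applies the 0-1 triangle inequality, and relaxes each resulting term to a margin quantity. On the source, it uses a separate lemma that bounds the disparity by the margin errors of both $f$ and $g$. One direction of our Lemma 1 is their target estimate. Our observation is that a direct two-case check gives both directions at once, so the intermediate classifier, the two relaxations and the separate lemma can all be removed.

In DG, the convex hull formulation is due to Albuquerque et al. [5]. Sicilia et al. [6] extend it to arbitrary source weights and to larger reference sets. Dayal et al. [1] combine it with MDD, reaching their main theorem through a convexity lemma, a multi-source adaptation theorem and a bound on the diameter of the hull. Our proof uses none of these three results, nor the bound of [4].

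## 3 Preliminaries

A domain is a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$ and $k\ge2$. The sources are $S_1,\dots,S_{N_s}$ and the unseen domain is $U$. For a probability vector $\pi$, we write $S_\pi=\sum_i\pi_iS_i$. Let $\mathcal F$ be a nonempty class of scoring functions $\mathcal X\times\mathcal Y\to\mathbb R$. A scoring function $f$ predicts $h_f(x)=\arg\max_y f(x,y)$, with ties broken by a fixed rule. All functions and suprema are assumed measurable.

Fix $\rho>0$ and let $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. The margin and the margin loss of $g$ at a label $a$ are
$$\rho_g(x,a)=\tfrac12\Big(g(x,a)-\max_{b\ne a}g(x,b)\Big),\qquad \ell_g(x,a)=\Phi_\rho\big(\rho_g(x,a)\big).$$
The main proof uses only the following immediate property:
$$\ell_g(x,a)\in[0,1],\quad\text{and}\quad \ell_g(x,a)=1\text{ unless }a\text{ is the unique maximizer of }g(x,\cdot).\tag{1}$$

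The error, margin error and margin disparity on a domain $D$ are
$$\mathrm{err}_D(h_f)=\mathbb E_D\mathbf 1[h_f(x)\ne y],\qquad \mathrm{err}^{(\rho)}_D(g)=\mathbb E_D\,\ell_g(x,y),\qquad \mathrm{disp}_D(g,f)=\mathbb E_D\,\ell_g(x,h_f(x)).$$
By (1), $\mathrm{err}_D(h_f)\le\mathrm{err}^{(\rho)}_D(f)$. As in [1, 4], the MDD and the ideal joint loss are
$$d_f(P,Q)=\sup_{g\in\mathcal F}\big(\mathrm{disp}_Q(g,f)-\mathrm{disp}_P(g,f)\big),\qquad \lambda_\pi=\inf_{g\in\mathcal F}\big(\mathrm{err}^{(\rho)}_{S_\pi}(g)+\mathrm{err}^{(\rho)}_U(g)\big).$$

## 4 A Pointwise Approach to Domain Generalization: Theory

We first state the two-sided inequality (Lemma 1). We then obtain the unseen error bound (Theorem 1 and Corollary 1) and its finite-sample form (Theorem 2). Complete proofs are in the Appendix, and Appendix A1 alone proves the main theorem.

**Lemma 1.** *For every scoring function $g$, every $x\in\mathcal X$ and all labels $a,y$,*
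$$\big|\mathbf 1[a\ne y]-\ell_g(x,a)\big|\le\ell_g(x,y).\tag{2}$$

Setting $a=h_f(x)$ and averaging gives, on every domain $D$,
$$\big|\mathrm{err}_D(h_f)-\mathrm{disp}_D(g,f)\big|\le\mathrm{err}^{(\rho)}_D(g).\tag{3}$$
Using (3) once on $U$ and once on $S_\pi$ yields our main result.

**Theorem 1.** *For every scoring function $f$ and every probability vector $\pi$,*
$$\mathrm{err}_U(h_f)\le\sum_{i=1}^{N_s}\pi_i\,\mathrm{err}_{S_i}(h_f)+d_f(S_\pi,U)+\lambda_\pi.\tag{4}$$

Taking $S_\pi$ to be the projection of $U$ onto the convex hull of the sources recovers the main theorem of Dayal et al.

**Corollary 1** ([1, Theorem 2 and Corollary 1], with $\gamma$ oriented from source to target). *Let $d_f(S_i,S_j)\le\epsilon$ for all $i,j$. Let $\pi$ minimize $d_f(S_\pi,U)$, let $\gamma$ be the minimum value, and put $\bar\lambda=\lambda_\pi$. Then*
$$\mathrm{err}_U(h_f)\le\sum_{i=1}^{N_s}\pi_i\,\mathrm{err}^{(\rho)}_{S_i}(f)+\epsilon+\gamma+\bar\lambda.\tag{5}$$

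**Remark 1:** In [1, Theorem 2], the projection and $\gamma$ are printed with $d_f(U,S_\pi)$. We put the source first, as both [1, Theorem 1] and [4] do. The printed version is false (Example 1). If one instead symmetrizes MDD by an absolute value inside the supremum, the order is immaterial. In that case (5) again follows, because (4) holds for every $\pi$ and the symmetrized MDD is at least $d_f$.

**Remark 2:** A supremum of averages is at most the average of the suprema, so $d_f(S_\pi,U)\le\sum_i\pi_id_f(S_i,U)$. Hence (4) also contains the multi-source adaptation bound [1, Theorem 1].

**Remark 3:** The term $\epsilon$ is redundant in (5), as can also be seen by applying the bound of [4] to $S_\pi$. It becomes relevant when the training weights $\alpha$ differ from the projection weights $\pi$, as in [6]. For each $g$,
$$\mathrm{disp}_{S_\pi}(g,f)-\mathrm{disp}_{S_\alpha}(g,f)=\sum_{i,j}\alpha_i\pi_j\big(\mathrm{disp}_{S_j}(g,f)-\mathrm{disp}_{S_i}(g,f)\big)\le\epsilon.$$
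Thus $d_f(S_\alpha,U)\le\epsilon+\gamma$, and (4) can be used with the weights $\alpha$.

We now turn to samples. Let $\hat S_i$ be the empirical distribution of $n_i$ draws from $S_i$, with all draws independent. For a real-valued class $\mathcal G$, define
$$\mathfrak R_i(\mathcal G)=\mathbb E\sup_{\varphi\in\mathcal G}\frac1{n_i}\sum_{t=1}^{n_i}\sigma_t\varphi(x_t,y_t),$$
where the $(x_t,y_t)$ are the draws from $S_i$ and the $\sigma_t$ are independent uniform signs. Let $\Pi_1\mathcal F=\{x\mapsto f(x,b):f\in\mathcal F,\ b\in\mathcal Y\}$.

**Theorem 2.** *Let $0<\delta<1$, and consider the inequality*
$$\mathrm{err}_U(h_f)\le\sum_{i=1}^{N_s}\pi_i\left(\mathrm{err}^{(\rho)}_{\hat S_i}(f)+\frac{k^2}{\rho}\mathfrak R_i(\Pi_1\mathcal F)+\sqrt{\frac{L}{2n_i}}\right)+d_f(S_\pi,U)+\lambda_\pi.\tag{6}$$

*(a) For fixed $\pi$ and $L=\log(1/\delta)$, with probability at least $1-\delta$ it holds for all $f\in\mathcal F$.*

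*(b) For $L=\log(N_s/\delta)$, with probability at least $1-\delta$ it holds for all $f\in\mathcal F$ and all $\pi$.*

**Remark 4:** The bound of [1, Theorem 3] is stated with probability $1-3\delta$. With $\gamma$ oriented as above, its right side is that of (6) with $L=\log(2/\delta)$ and $2k^2$ in place of $k^2$, plus an empirical pairwise MDD and four nonnegative terms. In [1, Eq. (16)], that MDD is identified as the largest one over all pairs, so it is nonnegative too. Appendix A2 also treats the reading in which the pair maximizes the population MDD.

Part (a) therefore implies the bound of [1] for fixed weights. For weights that vary with $f$, as projection weights may, part (b) applied with $3\delta$ implies it whenever $N_s\le6$. For unrestricted $N_s$, some dependence on $N_s$ is then unavoidable (Example 2).

## 5 More Analysis

**Order of the arguments.** The order printed in [1] can be kept when the class is symmetric in the labels, at the cost of a factor $k-1$. We read labels modulo $k$ and write $g^{+s}(x,b)=g(x,b+s)$.

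**Theorem 3.** *Suppose $g^{+s}\in\mathcal F$ for all $g\in\mathcal F$ and all $s$. Then, for every $f$ and $\pi$,*
$$\mathrm{err}_U(h_f)\le\sum_{i=1}^{N_s}\pi_i\,\mathrm{err}_{S_i}(h_f)+(k-1)\,d_f(U,S_\pi)+\lambda_\pi.\tag{7}$$

In particular, [1, Theorem 2] holds exactly as printed for binary classes closed under exchanging the labels. The next example shows that neither restriction can be dropped.

**Example 1.** Let $\mathcal X=\mathcal Y$. For $\tau:\mathcal X\to\mathcal Y$, put $g_\tau(x,b)=2\rho\,\mathbf 1[b=\tau(x)]$, so that $\ell_{g_\tau}(x,a)=\mathbf 1[a\ne\tau(x)]$. Let $\mathcal F$ consist of the $g_\tau$ with $\tau$ constant or a permutation. Let every source be the point mass $S$ at $(1,1)$, and let $U$ be uniform on $\{(x,x):x\ne1\}$. Take $f=g_\tau$ with $\tau\equiv1$.

Then $\mathrm{err}_U(h_f)=1$ and $\mathrm{err}^{(\rho)}_S(f)=\epsilon=0$. The identity permutation gives $\bar\lambda=0$. Moreover,
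$$\mathrm{disp}_S(g_\tau,f)-\mathrm{disp}_U(g_\tau,f)=\begin{cases}0&\text{if }\tau\text{ is constant},\\-1&\text{if }\tau\text{ is a permutation fixing }1,\\ \frac1{k-1}&\text{if }\tau\text{ is any other permutation}.\end{cases}$$
So $d_f(S,U)=1$ and $d_f(U,S)=1/(k-1)$, and both (4) and (7) hold with equality. The printed theorem asserts $1\le1/(k-1)$, which fails for $k\ge3$. For the smaller class $\{f,g_{\mathrm{id}}\}$ it asserts $1\le0$, even when $k=2$.

**Weights that depend on the classifier.** Even with $\gamma$ corrected, [1, Theorem 3] cannot hold for all $N_s$ if the projection is recomputed for each $f$.

**Example 2.** Let $k=2$, let all true labels be $1$, and let $\mathcal X=\{a_i,b_i:0\le i\le N_s\}$. The source $S_i$ puts mass $1/4$ on $a_i$ and $3/4$ on $b_i$, and $U$ does the same on $a_0,b_0$. Let $\mathcal F=\{f_0,\dots,f_{N_s}\}$, where $f_j(x,1)=-f_j(x,2)=\rho\,u_j(x)$ and $u_0\equiv1$. For $j\ge1$, the function $u_j$ equals $1$ on $\{a_0,a_j\}$, $-1$ on $\{b_0,b_j\}$, and $1/2$ elsewhere.

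For $f=f_i$ with $i\ge1$, we have $\mathrm{err}_U(h_f)=3/4$ and $\lambda_\pi=0$. Since $\mathrm{disp}_U(f_j,f)=0$ for $j\ge1$, the supremum in $d_f(S_\pi,U)$ is attained at $f_0$ and equals $\frac34(1-\pi_i)$. The projection is therefore $S_i$, and $\gamma=0$.

Give every sample size $n$. With probability $1-(1-4^{-n})^{N_s}$, some sample $\hat S_i$ contains only $a_i$. Then $f=f_i$ has zero margin error on $\hat S_i$ and predicts $1$ at every sampled point. Its empirical disparity with $f_0$ is $0$ on every sample. Its empirical disparity with $f_j$, $j\ge1$, is $1/2$ on every sample except possibly the $j$-th. Hence all empirical pairwise MDDs are at most $1/2$.

Each source has two support points and all scores lie in $[-\rho,\rho]$, so every Rademacher complexity in the bound is at most $\rho\sqrt{2/n}$. For fixed $\delta<1/3$, the bound would give $3/4\le1/2+O(n^{-1/2})$, uniformly in $N_s$. Choosing $n$ large and then letting $N_s\to\infty$, it fails with probability tending to one.

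## 6 Conclusion

The unseen error bound behind MADG follows from one two-sided inequality for the margin loss, averaged over two domains. The argument applies to every source mixture and needs only the 0-1 error on the sources. It also shows that the discrepancy must in general be measured from the sources to the target.

## Appendix

### A1 Proof of the Main Theorem

**Proof of Lemma 1.** If $a=y$, the two sides of (2) are equal. If $a\ne y$, the labels cannot both be the unique maximizer of $g(x,\cdot)$. By (1), either $\ell_g(x,a)=1$ and the left side is $0$, or $\ell_g(x,y)=1$ and the right side is $1$. ∎

**Proof of Theorem 1.** For every $g\in\mathcal F$, we apply (3) on $U$, then the definition of $d_f$, then (3) on $S_\pi$:
$$\begin{aligned}\mathrm{err}_U(h_f)&\le\mathrm{disp}_U(g,f)+\mathrm{err}^{(\rho)}_U(g)\\&\le\mathrm{disp}_{S_\pi}(g,f)+d_f(S_\pi,U)+\mathrm{err}^{(\rho)}_U(g)\\&\le\mathrm{err}_{S_\pi}(h_f)+d_f(S_\pi,U)+\mathrm{err}^{(\rho)}_{S_\pi}(g)+\mathrm{err}^{(\rho)}_U(g).\end{aligned}$$
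Take the infimum over $g$, and note that $\mathrm{err}_{S_\pi}=\sum_i\pi_i\,\mathrm{err}_{S_i}$. ∎

**Proof of Corollary 1.** In (4), use $\mathrm{err}_{S_i}(h_f)\le\mathrm{err}^{(\rho)}_{S_i}(f)$ and $\epsilon\ge d_f(S_1,S_1)=0$. ∎

### A2 Proof of the Finite-Sample Bound

This step is the usual multi-class margin argument. It uses four standard facts [7, Chapters 3, 5, 9 and Appendix D].

- **Symmetrization.** For a class $\mathcal G$ with values in $[0,1]$, $\mathbb E\sup_{\varphi\in\mathcal G}(\mathbb E_{S_i}\varphi-\mathbb E_{\hat S_i}\varphi)\le2\mathfrak R_i(\mathcal G)$. The same holds for the opposite difference.
- **Contraction.** Applying a $c$-Lipschitz map to the function values, possibly a different map at each sample point, multiplies the Rademacher complexity by at most $c$.
- **Sums and maxima.** The class of sums, differences or pointwise maxima of members of given classes has complexity at most the sum of their complexities.
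- **McDiarmid's inequality.** Suppose $Z$ is a function of independent variables, and changing the $t$-th one changes $Z$ by at most $c_t$. Then $Z\le\mathbb EZ+\sqrt{\frac L2\sum_tc_t^2}$ with probability at least $1-e^{-L}$.

**Proof of Theorem 2.** Let $Z_i=\sup_{f\in\mathcal F}\big(\mathrm{err}^{(\rho)}_{S_i}(f)-\mathrm{err}^{(\rho)}_{\hat S_i}(f)\big)$, and write
$$2\rho_f(x,y)=\sum_{b=1}^k\mathbf 1[y=b]\Big(f(x,b)-\max_{c\ne b}f(x,c)\Big).$$
As $f$ varies, each expression in parentheses has complexity at most $k\,\mathfrak R_i(\Pi_1\mathcal F)$. Multiplying by the indicator is a contraction, so the sum has complexity at most $k^2\mathfrak R_i(\Pi_1\mathcal F)$. The loss $\ell_f$ is a $\frac1{2\rho}$-Lipschitz function of $2\rho_f$. Contraction and symmetrization now give $\mathbb EZ_i\le\frac{k^2}\rho\mathfrak R_i(\Pi_1\mathcal F)$.

Changing one draw from $S_i$ changes $\sum_j\pi_jZ_j$ by at most $\pi_i/n_i$. Also, $\sqrt{\sum_i\pi_i^2/n_i}\le\sum_i\pi_i/\sqrt{n_i}$. By McDiarmid's inequality, with probability at least $1-e^{-L}$,
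$$\sum_i\pi_iZ_i\le\sum_i\pi_i\left(\frac{k^2}\rho\mathfrak R_i(\Pi_1\mathcal F)+\sqrt{\frac L{2n_i}}\right).\tag{8}$$
Substituting $\mathrm{err}_{S_i}(h_f)\le\mathrm{err}^{(\rho)}_{\hat S_i}(f)+Z_i$ into (4) proves (a). For (b), take a union bound for (8) over the $N_s$ vertices of the simplex. Both sides of (8) are linear in $\pi$, so it then holds for all $\pi$. ∎

**The other reading in Remark 4.** Suppose the pair $(i,j)$ in [1, Theorem 3] maximizes the population MDD, so that $d_f(S_i,S_j)\ge0$. The estimate that [1] imports from [4] comes with the standing assumption that $\mathcal H=\{h_f:f\in\mathcal F\}$ is closed under label permutations. We assume this here. Then
$$2\rho_g(x,h(x))=g(x,h(x))-\max_{1\le s<k}g(x,h(x)+s)$$
is built from $k$ members of $\Pi_{\mathcal H}\mathcal F=\{x\mapsto g(x,h(x)):g\in\mathcal F,\ h\in\mathcal H\}$. By the same four facts, each one-sided deviation of $\mathrm{disp}_{\hat S_i}(g,f)$ from $\mathrm{disp}_{S_i}(g,f)$ is at most
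$$t_i=\frac k\rho\,\mathfrak R_i(\Pi_{\mathcal H}\mathcal F)+\sqrt{\frac L{2n_i}},$$
uniformly in $f,g\in\mathcal F$, except with probability $e^{-L}$. Two such bounds give
$$d_f(\hat S_i,\hat S_j)+t_i+t_j\ge d_f(S_i,S_j)\ge0.$$
The left side consists of exactly the additional terms in [1, Theorem 3]. Adding it to the right side of (6) proves that bound with probability at least $1-3\delta$. When the weights and the pair are fixed, three events are involved and the printed $L=\log(2/\delta)$ suffices. When they vary with $f$, there are $3N_s$ events and we take $L=\log(N_s/\delta)$.

### A3 Proof of Theorem 3

Fix $g\in\mathcal F$ and put $m(x,a)=\sum_{b\ne a}\big(1-\ell_g(x,b)\big)$. By (1), the $k$ numbers $1-\ell_g(x,b)$ are nonnegative and sum to at most $1$. Hence $0\le m(x,y)\le\ell_g(x,y)$, and $1-\ell_g(x,y)\le m(x,a)\le1$ for $a\ne y$. So (2) holds with $m(x,a)$ in place of $\ell_g(x,a)$.

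Since $\ell_{g^{+s}}(x,a)=\ell_g(x,a+s)$, on every domain $D$ we have
$$\mathbb E_D\,m(x,h_f(x))=\sum_{s=1}^{k-1}\big(1-\mathrm{disp}_D(g^{+s},f)\big).$$
Averaging the modified inequality over $U$ and over $S_\pi$ gives
$$\mathrm{err}_U(h_f)-\mathrm{err}_{S_\pi}(h_f)\le\sum_{s=1}^{k-1}\big(\mathrm{disp}_{S_\pi}(g^{+s},f)-\mathrm{disp}_U(g^{+s},f)\big)+\mathrm{err}^{(\rho)}_{S_\pi}(g)+\mathrm{err}^{(\rho)}_U(g).$$
Each summand is at most $d_f(U,S_\pi)$, because $g^{+s}\in\mathcal F$. Taking the infimum over $g$ proves (7). ∎
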